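# Doubly Logarithmic Approximation of Rational Functions by Bounded-Weight Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with rational activations approximate the usual smooth activations to accuracy $\varepsilon$ with size polynomial in $\log\log(1/\varepsilon)$. In the converse direction, for smooth-activation networks with bounded parameters, Tang and Townsend prove an upper bound $O(\log^2(1/\varepsilon))$, and a lower bound $\Omega(\log(1/\varepsilon))$ for targets that change with $\varepsilon$. This leaves open whether any fixed rational function needs size $\Omega(\log(1/\varepsilon))$, as happens for ReLU networks.

We show that none does. Our main result is that a rational function of bounded degree, with coefficients at most $\kappa$ in modulus and denominator at least $1/\kappa$, is approximated by a softplus network of constant width and depth $O(\log\kappa+\log\log(1/\varepsilon))$. All weights are multiples of $\frac12$ in $[-2,2]$, and for such weights the bound is optimal. For a fixed target we also obtain size $O(\log\log(1/\varepsilon))$ for ELU, $(\log(1/\varepsilon))^{o(1)}$ for SiLU, $O(\sqrt{\log(1/\varepsilon)})$ for GELU and, with skip connections, $O((\log\log(1/\varepsilon))^2)$ for tanh and sigmoid. The main construction takes the duplication formulas of theta functions as the layers of a softplus network.

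## 1 Introduction

Many approximation theorems for deep networks start from a subnetwork that multiplies two numbers. With ReLU units, accuracy $\varepsilon$ costs size $\Theta(\log(1/\varepsilon))$ [5, 6]. With a smooth activation, a finite difference needs only a constant number of units, but its weights diverge as $\varepsilon\to0$ [7, 8]. Building those weights from bounded ones again costs about $\log(1/\varepsilon)$ units.

Rational networks multiply and divide exactly, and they approximate the ReLU with size $O(\log\log(1/\varepsilon))$ [3]. Tang and Townsend [2] extend this separation of $\log\log$ from $\log$ to bounded-parameter networks with softplus, ELU, tanh, SiLU, GELU and related activations. Their lower bound differs from the one for ReLU in one respect. ReLU networks are already inefficient for the single function $x^2$, whereas the hard target in [2] has poles that approach the domain as $\varepsilon\to0$. For a fixed rational target, [2] gives only the upper bound $O(\log^2(1/\varepsilon))$. The following question remains.

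> Is there a fixed rational function, without poles on the domain, for which smooth-activation networks with bounded parameters need size $\Omega(\log(1/\varepsilon))$?

### 1.1 Scope and contributions

The answer is no for all of these activations, with skip connections allowed in the case of tanh and sigmoid. For softplus with half-integer weights we determine the optimal size, jointly in the accuracy and in the conditioning of the target.

Our softplus construction resembles the symbolic networks of Morina, Scholl and Holler [1], which were introduced for PDE recovery. These alternate base functions, such as the exponential, with rational layers that have no poles. Poles are excluded by normalizing the denominators and bounding them from below, and [1] observes that denominators with nonnegative coefficients are typically enough.

As in [1], we impose a lower bound on a normalized denominator; here it is the parameter that separates conditioning from accuracy. Rational maps with nonnegative coefficients, placed between the base functions $\exp$ and $\log$, are computed *exactly* by softplus networks. It therefore suffices to compute $\exp(u^2/v)$ from $e^u$ and $e^v$ quickly and without subtraction.

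### 1.2 Novelty

A finite-difference multiplier shrinks its input and then amplifies a tiny output. A bounded network of size $s$ can amplify by at most $2^{O(s)}$, which limits this method. Our softplus, ELU, tanh and SiLU constructions use exact functional equations of the activation instead. To our knowledge, they include the first bounded-weight multipliers of doubly logarithmic size for a standard activation. They are consistent with the lower bound of [2]. For softplus, they show that this bound is tight and is caused by conditioning alone.

### 1.3 Organization

Section 2 discusses earlier work. Section 3 defines the targets and the networks. Section 4 states the results. The general lemmas are proved in Appendix A, the upper bounds in Appendices B and C, and the lower bounds in Appendix D.

## 2 Related work

**Rational networks.** Telgarsky [4] compared ReLU networks with rational functions. Boullé, Nakatsukasa and Townsend [3] obtained doubly logarithmic size by composing Zolotarev functions, and Gawlik and Nakatsukasa [15] treated roots. The closest work to ours is [2], whose $O(\log^2(1/\varepsilon))$ bound we improve.

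**Arithmetic in neural networks.** Yarotsky's sawtooth construction [5] is the standard ReLU multiplier. Finite-difference multipliers for smooth activations appear in [7, 8], and [9] uses constant-size multipliers to emulate Newton iterations. The correspondence between log-sum-exp networks and subtraction-free expressions is due to Calafiore, Gaubert and Possieri [10].

**Fast evaluation of elementary functions.** The theta identities that we use are classical [12]. Their algorithmic use, and Newton iteration with doubling precision, go back to Brent and Salamin; see [11, 12]. Labrande [13] uses duplication formulas with a nonzero argument to evaluate theta functions, and Ahrendt [14] computes $n$ bits of the exponential in $O(\log^2 n)$ operations. These algorithms take multiplication as given, whereas we have to construct it. Our square-root bound balances argument reduction against approximation order, a familiar device that also appears in [19].

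## 3 Bounded networks

### 3.1 Rational functions

The following class is modeled on the parameter set of [1].

**Definition 1 (Conditioned rational functions).** For $d,D\in\mathbb N$ and $\kappa\ge2$, let $\mathcal R(d,D,\kappa)$ consist of the functions $p/q$ on $[-1,1]^d$ such that $p,q$ are polynomials of degree at most $D$ with coefficients in $[-\kappa,\kappa]$, and $q\ge1/\kappa$ on $[-1,1]^d$.

Every quotient whose denominator has no zero on the cube lies in one of these classes. So does the function computed by any fixed rational network that meets no pole on the cube. All errors below are measured in the uniform norm.

### 3.2 Network design

Throughout, $\sigma:\mathbb R\to\mathbb R$ is locally Lipschitz and not a polynomial. We write
$$\operatorname{sp}(z)=\log(1+e^z),\qquad \operatorname{sg}(z)=\frac1{1+e^{-z}},\qquad \operatorname{SiLU}(z)=z\operatorname{sg}(z).$$

**Definition 2 (Bounded network).** A *$\sigma$-network* is a map $A_{\ell+1}\circ\rho_\ell\circ A_\ell\circ\dots\circ\rho_1\circ A_1$. The $A_i$ are affine, with all weights and biases in $[-2,2]$. Each coordinate of $\rho_i$, called a unit, applies either $\sigma$ or the identity. The *depth* is $\ell$, the *width* is the largest number of units in a layer, and the *size* is the number of nonzero parameters.

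The network is *plain* if it has no identity units. It is *half-integral* if its weights, though not necessarily its biases, lie in $\frac12\mathbb Z$.

**Remark 3 (Identity units and the weight bound).** Identity units model skip connections. Softplus, SiLU and GELU, in both its exact and its tanh form, satisfy $z=\sigma(z)-\sigma(-z)$. Their networks can therefore be made plain by doubling the width.

ELU, CELU and SELU have slope $\lambda\ge1$ on the positive axis. For $|z|\le M\in\mathbb N$, the number $z$ is thus the sum of $M$ copies of $(\sigma(z/M+1)-\sigma(1))/\lambda$. Our networks for these activations have signals bounded independently of $\varepsilon$, so they too can be made plain.

Since $z$ is the sum of $K^2$ copies of $(z/K)/K$, the bound $2$ can be replaced by any positive bound at the cost of a constant factor, if half-integrality is not required.

## 4 Approximation of rational functions

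### 4.1 Framework

We measure accuracy in bits. A *cost* $T(n)$ is one of $1$, $\log(n+1)$, $\log^2(n+1)$, or $n^\gamma$ with $\gamma>0$.

**Definition 4 (Cost classes).** A locally Lipschitz map $f$ on an open set $U$ belongs to $\mathcal A_\sigma(T)$ if for each compact $K\subset U$ there is a constant $C$ with the following property. For every $n\ge1$, some $\sigma$-network of width at most $C$ and depth at most $CT(n)$ approximates $f$ on $K$ within $2^{-n}$.

For $T=1,\ \log,\ n^\gamma$, put $T^*=\log,\ \log^2,\ n^\gamma$, respectively. Then $\sum_{j\le\lceil\log_2 n\rceil}T(2^j)=O(T^*(n))$.

**Lemma 5 (Composition and iteration).**

1. $\mathcal A_\sigma(T)$ contains $\sigma$ and all affine maps. It is closed under composition and under forming tuples.
2. Let $z:U\to\mathbb R^m$ be smooth, and let $\Phi\in\mathcal A_\sigma(T)$ be $C^2$ near the graph of $z$. If $\Phi(x,z(x))=z(x)$ and $\partial_y\Phi(x,z(x))=0$ for all $x\in U$, then $z\in\mathcal A_\sigma(T^*)$.

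We say that $\mathcal A_\sigma(T)$ *contains arithmetic* if it contains every quotient of polynomials $p/q$ on the set $\{q>0\}$.

**Lemma 6 (One operation suffices).** If $1/v$ on $(0,\infty)$ belongs to $\mathcal A_\sigma(T)$, then $\mathcal A_\sigma(T)$ contains arithmetic. If $u^2$ belongs to $\mathcal A_\sigma(n^\gamma)$, then $\mathcal A_\sigma(n^\gamma)$ contains arithmetic.

*Proof of Lemmas 5 and 6.* See Appendix A. ∎

### 4.2 Main results

**Theorem 7 (Softplus).** Let $d\ge1$ and $D\ge2$. There are $c,C>0$, depending only on $d$ and $D$, such that the following holds for all $\kappa\ge2$ and $0<\varepsilon\le1/8$.

1. Every $r\in\mathcal R(d,D,\kappa)$ is approximated within $\varepsilon$ by a plain half-integral softplus network of width at most $C$ and depth at most
$$C\big(\log\kappa+\log\log(1/\varepsilon)\big).$$
2. For some $r\in\mathcal R(d,D,\kappa)$, every half-integral softplus network with error at most $\varepsilon$ has size at least $c(\log\kappa+\log\log(1/\varepsilon))-C$.

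For the target $x^2$, the optimal half-integral size is $\Theta(\log\log(1/\varepsilon))$.

*Proof.* See Appendix B for part 1 and Appendix D for the lower bounds. ∎

The network repeats one fixed map $\Psi:(\alpha,\beta,\alpha_0,\beta_0)\mapsto(\alpha',\beta',\alpha_0',\beta_0')$, given by
$$
\begin{aligned}
\alpha_0'&=\alpha_0+\tfrac12\operatorname{sp}(2\beta_0-2\alpha_0), &\qquad \alpha'&=2\alpha+\operatorname{sp}(2\beta-2\alpha)-\alpha_0',\\
\beta_0'&=\tfrac12(\alpha_0+\beta_0+\log2), & \beta'&=\alpha+\beta+\log2-\beta_0'.
\end{aligned}\tag{1}
$$
If softplus is replaced by ReLU, then $\beta'-\alpha'$ equals $-|\beta-\alpha|$ plus a term independent of $\alpha,\beta$. This is the folding step of [5]. Thus (1) is a smooth version of the sawtooth construction, in which the error decays doubly exponentially with the depth.

**Theorem 8 (Other activations).** Fix $r\in\mathcal R(d,D,\kappa)$. As $\varepsilon\to0$, the function $r$ is approximated within $\varepsilon$ by $\sigma$-networks of constant width and of the following size.

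| | Activation | Size |
|---|---|---|
| (a) | ELU, CELU, SELU | $O(\log\log(1/\varepsilon))$ |
| (b) | tanh, sigmoid | $O((\log\log(1/\varepsilon))^2)$ |
| (c) | any $\sigma$ that is analytic and not affine on some interval, such as GELU or Mish | $O(\sqrt{\log(1/\varepsilon)})$ |
| (d) | SiLU | $O((\log(1/\varepsilon))^\gamma)$ for every $\gamma>0$ |

The constants depend on $r$, $\sigma$ and $\gamma$. For ELU, CELU, SELU, GELU and SiLU the networks can be taken plain.

*Proof.* See Appendix C and Remark 3. ∎

Arbitrary real weights in $[-2,2]$ can improve the softplus and tanh bounds only polynomially.

**Theorem 9 (Real weights).** Let $\sigma$ be softplus, sigmoid or tanh. If a $\sigma$-network of size at most $s$, where $s\ge2$, approximates $x^2$ on $[-1,1]$ within $\varepsilon\le1/8$, then $\log\log(1/\varepsilon)\le Cs^2\log s$ for an absolute constant $C$.

*Proof.* See Appendix D. ∎

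### 4.3 Extension of results

The proof of Theorem 8(a) shows that $\mathcal A_{\mathrm{ELU}}(\log)$ contains $\exp$ and $\log$ as well as arithmetic. By Lemma 5, it contains every fixed symbolic network of [1] whose base functions are built from these operations. In particular, bounded ELU networks approximate tanh, softplus, SiLU and the tanh form of GELU with size $O(\log\log(1/\varepsilon))$. This is smaller than the cubic bound for rational networks in [2] and the quadratic operation count in [14].

## 5 Conclusions

For the standard smooth activations, no fixed pole-free rational function forces size $\Omega(\log(1/\varepsilon))$. For softplus, ELU, tanh and sigmoid, size polynomial in $\log\log(1/\varepsilon)$ is enough, so the exponential gap to rational networks is absent for fixed targets.

Three points remain open.

1. Our lower bound matches the upper bound only for half-integral softplus networks. For real weights we obtain $(\log\log(1/\varepsilon))^{1/2-o(1)}$.
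2. We do not know whether SiLU, GELU or Mish admit size polynomial in $\log\log(1/\varepsilon)$.
3. Our networks for tanh, sigmoid and Mish use identity units, and we do not know whether these can be removed.

All results concern exact real arithmetic and make no claim about training.

## Appendix A. Properties of the cost classes

*Proof of Lemma 5.* (1) An affine map $A$ is computed exactly by applying $2^{-j}A$ and then doubling $j$ times. For tuples, pad the shallower networks with identity units.

For $g\circ f$ on $K$, choose a compact neighborhood of $f(K)$ in the domain of $g$. The map $g$ is Lipschitz there, so it suffices to approximate both maps within $2^{-n-C}$. Join the two networks through a layer of identity units, so that no weights are multiplied together.

(2) Fix a compact $K\subset U$. By Taylor's theorem there are $C,\rho>0$ with $C\rho\le\frac12$ and
$$|\Phi(x,y)-z(x)|\le C|y-z(x)|^2\qquad (x\in K,\ |y-z(x)|\le\rho).$$
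Shallow networks with a continuous nonpolynomial activation are dense in $C(K)$ [16]. Hence some fixed $\sigma$-network computes $y_0$ with $|y_0-z|\le\rho/2$ on $K$.

Carry $x$ along, and let $y_{j+1}$ approximate $\Phi(x,y_j)$ within $\frac\rho2\,2^{-2^{j+1}}$. By induction, $|y_j-z|\le\rho\,2^{-2^j}$. Step $j$ has constant width and depth $O(T(2^j))$, and $\log_2n+O(1)$ steps suffice. ∎

*Proof of Lemma 6.* Squares give products by polarization, so squares and reciprocals together give arithmetic.

For $u>0$ we have $u^2+u=\big(\frac1u-\frac1{u+1}\big)^{-1}$. After a shift, this expresses the square on any compact set through reciprocals. Conversely, given the square, apply Lemma 5(2) to $z(v)=1/v$ and $\Phi(v,y)=y(2-vy)$. ∎

## Appendix B. The softplus construction

For $L>0$ and $u\in\mathbb R$ define the theta series
$$A_L(u)=\sum_{m\in\mathbb Z}e^{-Lm^2+2mu},\qquad B_L(u)=\sum_{m\in\mathbb Z+\frac12}e^{-Lm^2+2mu},$$
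and put
$$
\begin{aligned}
S(u,L)&=\big(\log A_L(u),\ \log B_L(u),\ \log A_L(0),\ \log B_L(0)\big),\\
S^\infty(u,L)&=\big(0,\ \operatorname{sp}(2u)-u-\tfrac L4,\ 0,\ \log2-\tfrac L4\big).
\end{aligned}
$$

**Lemma 10.**

1. $S(u,L/2)=\Psi(S(u,L))$, and $\Psi$ is $3$-Lipschitz in the maximum norm.
2. If $L-2|u|\ge1$, then $\|S(u,L)-S^\infty(u,L)\|_\infty\le4e^{2|u|-L}$.
3. If $L\le1$, then $\log A_L(u)$ and $\log B_L(u)$ are within $3e^{-\pi^2/L}$ of $u^2/L+\frac12\log(\pi/L)$.

*Proof.* (1) In a product of two series, substitute $i=m+m'$ and $j=m-m'$. The general term becomes $e^{-(L/2)i^2+2iu}\,e^{-(L/2)j^2}$. Pairs $(m,m')$ from the same coset of $\mathbb Z$ in $\frac12\mathbb Z$ correspond bijectively to $(i,j)\in\mathbb Z^2$. Pairs from different cosets correspond bijectively to $(i,j)\in(\mathbb Z+\frac12)^2$. Hence
$$A_L(u)^2+B_L(u)^2=A_{L/2}(u)A_{L/2}(0),\qquad 2A_L(u)B_L(u)=B_{L/2}(u)B_{L/2}(0).$$
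Taking logarithms, first at $0$ and then at $u$, gives (1).

The function $2\alpha+\operatorname{sp}(2\beta-2\alpha)=\log(e^{2\alpha}+e^{2\beta})$ is $2$-Lipschitz. So $\alpha_0',\beta_0'$ are $1$-Lipschitz and $\alpha',\beta'$ are $3$-Lipschitz.

(2) Put $\lambda=L-2|u|$. Then $1\le A_L(u)\le1+2\sum_{m\ge1}e^{-m\lambda}\le1+4e^{-\lambda}$. Moreover,
$$B_L(u)=2e^{-L/4}\sum_{j\ge0}e^{-Lj(j+1)}\cosh((2j+1)u),$$
and $\cosh((2j+1)u)\le e^{2j|u|}\cosh u$. Thus $B_L(u)/(2e^{-L/4}\cosh u)$ lies in $[1,1+2e^{-\lambda}]$. Now use $\log(2\cosh u)=\operatorname{sp}(2u)-u$, and apply the same estimates at $u=0$.

(3) Completing the square and applying Poisson summation gives
$$A_L(u)=\sqrt{\pi/L}\;e^{u^2/L}\Big(1+2\sum_{m\ge1}e^{-\pi^2m^2/L}\cos\frac{2\pi mu}L\Big).$$
The formula for $B_L$ has an additional factor $(-1)^m$ in the sum. For $L\le1$, the logarithm of either bracket has modulus at most $3e^{-\pi^2/L}$. ∎

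**Proposition 11.** Let $\kappa\ge2$ and $N=2^k\ge4\kappa^2$. There is a half-integral softplus network $Q_N$ of width $6$ and depth $O(k)$ such that
$$\Big|Q_N(u,v)-\frac{u^2}v\Big|\le14N^3e^{-\sqrt N}\qquad\text{for } |u|\le\kappa,\ \ \kappa^{-1}\le v\le\kappa.$$

*Proof.* The network performs four steps:

1. It computes $Nv$ by $k$ doublings.
2. It forms $S^\infty(u,Nv)$.
3. It applies $\Psi$ exactly $2k$ times.
4. It outputs $(\alpha-\alpha_0)/N$ by $k$ halvings.

Each application of $\Psi$ uses a layer with four identity units and two softplus units, followed by an identity layer. All weights lie in $\{0,\pm\frac12,\pm1,\pm2\}$.

Since $2\kappa\le\sqrt N$, we have $Nv-2|u|\ge\sqrt N$. By Lemma 10(1) and (2), the state after step 3 is within $4\cdot9^ke^{-\sqrt N}$ of $S(u,v/N)$. Also $v/N\le1/\sqrt N$, so Lemma 10(3) gives
$$\big|\log A_{v/N}(u)-\log A_{v/N}(0)-Nu^2/v\big|\le6e^{-\sqrt N}.$$
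The total error is at most $(8\cdot9^k+6)e^{-\sqrt N}/N$, and $9^k\le N^4$. ∎

*Proof of Theorem 7(1).* Let $Q(u,v)=u^2/v$. Then
$$ab=\tfrac14\big(Q(a+b,1)-Q(a-b,1)\big),\qquad 1/q=Q(1,q).$$
So $p(x)/q(x)$ is obtained from $x$, the constant $1$ and the coefficients by $O_{d,D}(1)$ additions, subtractions, halvings and applications of $Q$. Each coefficient is generated from a bias by $\lceil\log_2\kappa\rceil$ doublings.

All exact intermediate values are $O_{d,D}(\kappa^2)$, and every second argument of $Q$ is at least $1/\kappa$. Take $\kappa_1=C_1\kappa^2$ with $C_1=C_1(d,D)$ large. Then arguments within $1/\kappa_1$ of the exact ones lie in the box $|u|\le\kappa_1$, $\kappa_1^{-1}\le v\le\kappa_1$. On this box $Q$ is $3\kappa_1^4$-Lipschitz.

Replace each $Q$ by an approximation with error $\varepsilon\kappa_1^{-C_2}$ on the box, where $C_2=C_2(d,D)$ is large. By induction over the operations, all errors stay below $\varepsilon/\kappa_1$. Proposition 11 supplies this accuracy at depth
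$$O\big(\log\kappa_1+\log\log(\kappa_1^{C_2}/\varepsilon)\big)=O\big(\log\kappa+\log\log(1/\varepsilon)\big).$$
Remark 3 makes the network plain and keeps it half-integral. ∎

## Appendix C. Proof of Theorem 8

We write $\mathcal A$ for $\mathcal A_\sigma$. In each case we show that the relevant class contains arithmetic.

A Newton step multiplies a small residual $e$ by an inverse derivative. We have no multiplier yet, but $\sigma(w+e)-\sigma(w)$ multiplies $e$ by $\sigma'(w)$ to first order. Parts (a), (b) and (d) use this observation.

### (a) ELU, CELU and SELU

On a half-line, $\sigma$ is the exponential up to affine changes of input and output. Shifts give $\exp$ exactly on every compact set, so $\exp\in\mathcal A(1)$. The map
$$\Phi(x,y)=y+\exp(-y+x-e^y)-\exp(-y)\tag{2}$$
satisfies $\Phi(x,\log x)=\log x$. At $y=\log x$ we have
$$\partial_y\Phi=1-e^{-y}(1+e^y)+e^{-y}=0.$$
By Lemma 5, the logarithm belongs to $\mathcal A(\log)$. So does $1/v=\exp(-\log v)$, and Lemma 6 applies.

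The resulting networks consist of copies of finitely many fixed blocks, each evaluated on a fixed compact set. Their signals are therefore bounded, as Remark 3 requires. ∎

### (b) Tanh and sigmoid

These activations differ by affine maps, so we treat tanh.

**The hyperbolic cotangent.** Iterating $\coth w+\tanh w=2\coth2w$ gives, for $w>0$,
$$\coth w-1=\sum_{j<k}2^j\big(1-\tanh(2^jw)\big)+\frac{2^{k+1}}{\exp(2^{k+1}w)-1}.$$
The sum equals $2^{k-1}t_k$, where $t_0=0$ and $t_{j+1}=t_j/2+1-\tanh(2^jw)$. It is thus computed in constant width and depth $O(k)$. Hence $\coth\in\mathcal A(\log)$ on $(0,\infty)$.

**Multipliers.** Let $c=\operatorname{artanh}\frac12$ and $Y=\mathbb R\times(-c,c)$. Call $m:Y\to\mathbb R$ a *multiplier* if there is a smooth $M\in\mathcal A(\log)$, defined near $Y\times\{0\}$, with $M(y,0)=0$ and $\partial_eM(y,0)=m(y)$.

Constants and sums of multipliers are multipliers. So are products, by forming $M_1(y,M_2(y,e))$. Differences of $\tanh$ and of $-\coth$ show that the following are multipliers:
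$$
\begin{gathered}
p_1=\operatorname{sech}^2y_1,\qquad p_2=\operatorname{sech}^2y_2,\\
P_1=\operatorname{csch}^2(c+y_2)\operatorname{csch}^2(c-y_2),\qquad P_2=\operatorname{sech}^2(y_1+c)\operatorname{sech}^2(y_1-c).
\end{gathered}
$$

**A coupled Newton iteration.** For $|x|<1$ let $z(x)=(\operatorname{artanh}x,\operatorname{artanh}\frac x2)\in Y$. At $y=z(x)$ the addition formulas give
$$p_1=1-x^2,\qquad p_2=1-\frac{x^2}4,\qquad P_1=\frac{9p_2^2}{p_1^2},\qquad P_2=\frac{9p_1^2}{16p_2^2}.$$
Consider the multipliers
$$m_1=\tfrac19\big(\tfrac{16}9p_1P_1-8p_2+p_1\big),\qquad m_2=\tfrac19\big(16p_2-8p_1+\tfrac{16}9p_2P_2\big).$$
At $z(x)$ they satisfy $m_ip_i=(4p_2-p_1)^2/9=1$. Let $M_i$ be the corresponding maps, and set
$$\Phi_i(x,y)=y_i+M_i\big(y,\ x/i-\tanh y_i\big),\qquad i=1,2.$$
Since $M_i(y,0)=0$ for all $y$, at $y=z(x)$ we have $\Phi=z(x)$ and $\partial_y\Phi=I-\operatorname{diag}(m_ip_i)=0$. Lemma 5 gives $\operatorname{artanh}\in\mathcal A(\log^2)$.

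Finally, for $0<\tau<1$,
$$\tanh(\operatorname{artanh}x+\operatorname{artanh}\tau)=\frac1\tau-\frac{\tau^{-1}-\tau}{1+\tau x}.$$
This yields the reciprocal on $(1-\tau,1+\tau)$. Every compact subset of $(0,\infty)$ can be scaled into such an interval, so Lemma 6 applies. ∎

### (c) Analytic activations

Choose a point $b$ of analyticity with $\sigma''(b)\ne0$. Near $0$,
$$g(x):=\frac{\sigma(b+x)+\sigma(b-x)-2\sigma(b)}{\sigma''(b)}=\sum_{l\ge0}h_lx^{2l+2},\qquad h_0=1,\quad|h_l|\le C^l.$$
We apply Richardson extrapolation. Let
$$\Lambda(t)=\prod_{i=1}^{m-1}\frac{t-4^{-i}}{1-4^{-i}}=\sum_{j<m}\lambda_jt^j.$$
Then $|\Lambda|\le1$ on $[0,1]$, and $|\lambda_j|\le\prod_{i\ge1}\frac{1+4^{-i}}{1-4^{-i}}\le4$. For $|x|\le1$ and large $m$,
$$16^m\sum_{j<m}\lambda_j4^{j-m}g(2^{-m-j}x)=x^2\sum_{l\ge0}h_l(4^{-m}x^2)^l\Lambda(4^{-l}).$$
The term $l=0$ is $x^2$, and the terms $1\le l<m$ vanish. The rest is bounded by $\sum_{l\ge m}(C4^{-m})^l\le2^{-m^2}$.

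The left side is computed in constant width and depth $O(m)$. We accumulate the $m$ summands, whose coefficients $\lambda_j4^{j-m}$ lie in $[-1,1]$, and then double $4m$ times. Taking $m$ of order $\sqrt n$ and rescaling gives $x^2\in\mathcal A(n^{1/2})$. Lemma 6 applies. ∎

### (d) SiLU

Suppose that $\mathcal A(n^\gamma)$ contains arithmetic, and put $\gamma'=\gamma/(1+\gamma)$. We show that $\mathcal A(n^{\gamma''})$ contains arithmetic for every $\gamma''>\gamma'$. By (c), the exponent $\frac12$ is admissible. The infimum $\gamma_*$ of the admissible exponents then satisfies $\gamma_*\le\gamma_*/(1+\gamma_*)$, and so equals $0$.

**Step 1: Auxiliary functions.** For $z>0$ we have $e^{-z}=z/\sigma(z)-1$. Hence $\exp\in\mathcal A(n^\gamma)$. So is $\log$, by (2) and Lemma 5. The functions $\sigma'$ and $\sigma''$ are rational in $z$ and $e^z$, so they also belong to this class.

We have $\sigma'(0)=\sigma''(0)=\frac12$. Let $\chi$ be the inverse of $\sigma'$ on an interval around $0$ where $\sigma''>0$. Newton's iteration and Lemma 5 give $\chi\in\mathcal A(n^\gamma)$.

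**Step 2: Exact equations for softplus.** Let $a\in\{-1,-2\}$ and $b\in\{1,2\}$. Put $\epsilon_{ab}=1$ if $a+b=0$, and $\epsilon_{ab}=-1$ otherwise. For $|\tau|<\frac12$ define
$$z_{ab}(t)=\log\frac{t-a}{b-t},\qquad\mu_\tau(t)=\frac t{1-\tau t},\qquad c_{ab}(\tau)=\log\frac{1-\tau b}{1-\tau a}.$$
Then $\sum\epsilon_{ab}z_{ab}(t)=0$ for $|t|<1$, and $\sum\epsilon_{ab}c_{ab}(\tau)=0$. For $y\in\mathbb R^4$, a fixed SiLU network computes
$$E_\tau(y)=\sum_{a,b}\epsilon_{ab}\Big[\big(\mu_\tau(b)-\mu_\tau(a)\big)\,\sigma\big(y_{ab}+c_{ab}(\tau)\big)+\mu_\tau(a)\big(y_{ab}+c_{ab}(\tau)\big)\Big].$$
For $a<t<b$, direct calculation gives
$$\operatorname{sg}\big(z_{ab}(t)+c_{ab}(\tau)\big)=\frac{\mu_\tau(t)-\mu_\tau(a)}{\mu_\tau(b)-\mu_\tau(a)}.$$
Therefore
$$E_\tau(y)=\sum_{a,b}\epsilon_{ab}\,\mu_\tau\big(z_{ab}^{-1}(y_{ab})\big)\big(y_{ab}+c_{ab}(\tau)\big).$$
In particular, $E_\tau$ vanishes on the curve $z(t)=(z_{ab}(t))_{a,b}$, $|t|<1$.

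Let $h\in\mathbb R^4$ satisfy $\sum\epsilon_{ab}h_{ab}=0$, and put $k_{ab}=h_{ab}/z_{ab}'(t)$. The derivative of $E_\tau$ at $z(t)$ in direction $h$ is
$$\mu_\tau'(t)\sum_{a,b}\epsilon_{ab}k_{ab}\big(z_{ab}(t)+c_{ab}(\tau)\big).\tag{3}$$
As a function of $\tau$, the sum lies in the span of $1$, $\log(1\pm\tau)$ and $\log(1\pm2\tau)$. These five functions are linearly independent. Fix $\tau_1,\dots,\tau_5$ such that evaluation at these points is injective on their span.

If (3) vanishes at all five points, then the coefficient of each logarithm vanishes. This forces the four numbers $k_{ab}$ to be equal. If in addition one coordinate of $h$ is zero, then $h=0$.

Fix an index $\iota=(a,b)$ and set
$$E(x,y)=\Big(y_\iota-x,\ \sum\epsilon_{ab}y_{ab},\ E_{\tau_1}(y),\dots,E_{\tau_5}(y)\Big).$$
For $x\in z_\iota((-1,1))$, the point $\zeta(x)=z(z_\iota^{-1}(x))$ solves $E(x,y)=0$. We have just shown that $J(x)=\partial_yE(x,\zeta(x))$ is injective.

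**Step 3: Solving the equations.** By Step 1, both $\zeta$ and the left inverse $R=(J^{\mathsf T}J)^{-1}J^{\mathsf T}$ belong to $\mathcal A(n^\gamma)$. Given a compact set $K$, choose $\delta>0$ so small that $w_{il}(x)=\chi(\frac12+\delta R_{il}(x))$ is defined near $K$. Then $w\in\mathcal A(n^\gamma)$ there.

A fixed network computes exactly
$$\Phi_i(x,\omega,y)=y_i-\frac1\delta\sum_l\Big[\sigma\big(\omega_{il}+E_l(x,y)\big)-\sigma(\omega_{il})-\tfrac12E_l(x,y)\Big].$$
We have $\Phi(x,\omega,\zeta(x))=\zeta(x)$ for every $\omega$. At $(x,w(x),\zeta(x))$ we have $\partial_y\Phi=I-RJ=0$. Near these points, uniformly for $x\in K$, it follows that
$$|\Phi(x,\omega,y)-\zeta(x)|\le C\big(|\omega-w(x)|+|y-\zeta(x)|\big)\,|y-\zeta(x)|.$$

Compute $\omega$ and an initial $y$ once, to accuracy $2^{-p}$, at depth $O(p^\gamma)$. Then iterate $\Phi$ with $\omega$ fixed. For large $p$, each step reduces the error by a factor of at least $2^{p/2}$. Accuracy $2^{-n}$ therefore costs depth $O(p^\gamma+n/p)$. The choice $p=\lceil n^{1/(1+\gamma)}\rceil$ gives $\zeta\in\mathcal A(n^{\gamma'})$.

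On the curve we have $z_{-2,1}=\operatorname{sp}(z_{-1,1}+\log3)-\log2$. Taking $\iota=(-1,1)$ and $\iota=(-2,1)$ shows that $\operatorname{sp}$ and its inverse on $(0,\infty)$ both belong to $\mathcal A(n^{\gamma'})$.

**Step 4: Squaring.** Step 3 provides softplus only on fixed compact sets, so we normalize the recursion (1). With $(\alpha,\beta,\alpha_0,\beta_0)=S(u,L)$, put
$$f_L=\alpha-\alpha_0,\qquad y_L=\beta-\beta_0-f_L,\qquad\lambda_L=\operatorname{sp}(2\beta_0-2\alpha_0).$$
Lemma 10(1) becomes
$$f_{L/2}=2f_L+\Delta(y_L,\lambda_L),\qquad y_{L/2}=y_L-\Delta(y_L,\lambda_L),\tag{4}$$
where
$$\Delta(y,\lambda)=\log\big(1+(e^\lambda-1)e^{2y}\big)-\lambda=2y-\lambda+\operatorname{sp}^{-1}\big(\operatorname{sp}(2y+\lambda)-2y\big).$$
Thus $\Delta\in\mathcal A(n^{\gamma'})$ on a neighborhood of $\mathbb R\times[0,\infty)$. By Lemma 10(2), Lemma 10(3) and continuity, $(y_L,\lambda_L)$ stays in a fixed compact subset of $\mathbb R\times[0,\infty)$ for $|u|\le1$ and $L>0$. The numbers $\lambda_L$ do not depend on $u$ and are supplied as constants.

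Let $N=2^k\in[n^2,2n^2)$. Start at $L=N$ from $f=0$ and $y=\operatorname{sp}(2u)-u-\log2$, which are correct up to $O(e^{-N})$. Run (4) for $2k$ steps, evaluating $\operatorname{sp}$ and $\Delta$ within $2^{-2n}$. The variable $f$ passes only through identity units.

Errors grow by a bounded factor per step, hence by $n^{O(1)}$ in total. For large $n$, the computed arguments therefore stay in a fixed compact subset of the domain of $\Delta$. By Lemma 10(3), the final value $f/N$ is within $2^{-n}$ of $u^2$. The depth is $O(n^{\gamma'}\log n)$, so $u^2\in\mathcal A(n^{\gamma''})$ after rescaling. Lemma 6 completes the proof. ∎

## Appendix D. Lower bounds

Units without a nonzero outgoing weight can be deleted. We may therefore assume that a network of size at most $s$ has at most $s$ units.

*Proof of the lower bounds in Theorem 7.* Fixing the other inputs reduces the claim to $d=1$. We prove one bound for each of the two terms.

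**Conditioning.** We use the hard function of [2], namely $r(x)=\eta^2/(x^2+\eta^2)$, with $\eta=\kappa^{-1/2}$. The sum of the Lipschitz constants of the input and the units at most triples with each new unit. So the network is $2\cdot3^s$-Lipschitz. Since $r(0)-r(\eta)=\frac12$ and $\varepsilon\le\frac18$, we get $\frac14\le2\cdot3^s\eta$. Hence $s\ge c\log\kappa-C$.

**Accuracy.** Let the half-integral network $F$ approximate $x^2$ within $\varepsilon$. Then
$$G(x)=F(x+1/\sqrt2)-F(x)-\tfrac12$$
satisfies $|G(x)-\sqrt2x|\le2\varepsilon$ on $[-1,0]$. In particular, $G$ is not constant. It is computed with real biases, weights in $\frac12\mathbb Z\cap[-2,2]$, and units $h_1,\dots,h_m$, where $m\le2s$.

Put $h_0=x$, and consider the field $\mathbb K=\mathbb C(e^{h_0/2},\dots,e^{h_m/2})$ of meromorphic germs. For $i\ge1$,
$$e^{h_i}=\nu_i+c_i\prod_{j<i}\big(e^{h_j/2}\big)^{2w_{ij}},\qquad\nu_i\in\{0,1\},\quad c_i>0,\quad 2w_{ij}\in\mathbb Z.$$
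Thus $\mathbb K$ is a function field of degree at most $2^{m+1}$ over $\mathbb C(e^x)$.

Let $\deg f$ be the number of poles of $f\in\mathbb K^\times$, counted with multiplicity. It equals $[\mathbb K:\mathbb C(f)]$ when $f$ is not constant. It is subadditive under products, is unchanged by adding constants, and satisfies $\deg f^l=|l|\deg f$. Therefore
$$\deg e^{h_i}\le2\sum_{j<i}\deg e^{h_j}.$$
It follows that $e^x$ and $e^G$ have degree at most $J=6^{m+1}$. So $P(e^x,e^G)=0$ for a nonzero polynomial $P$ of degree at most $J$ in each variable. Normalize its largest coefficient to have modulus $1$.

Put $M=(J+1)^2$ and $Z(x)=P(e^x,e^{\sqrt2x})$. The mean value theorem gives $|Z|\le2\varepsilon MJe^J$ on $[-1,0]$.

The function $Z$ is an exponential sum with the $M$ frequencies $a+b\sqrt2$, $0\le a,b\le J$. These lie in $[0,3J]$. They are $1/(3J)$-separated, because $|a^2-2b^2|\ge1$ for integers $(a,b)\ne(0,0)$. With $h=1/(3M)$, the numbers $e^{-\lambda h}$, for $\lambda$ a frequency, are therefore $1/(9eJM)$-separated.

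Let $\lambda_0$ be a frequency whose coefficient has modulus $1$, and let $\mathsf T$ be translation by $-h$. Apply $\prod_{\lambda\ne\lambda_0}(\mathsf T-e^{-\lambda h})$ to $Z$ and evaluate at $0$. Only the term with frequency $\lambda_0$ survives, so
$$(9eJM)^{-M}\le2^M\cdot2\varepsilon MJe^J.$$
Hence $\log(1/\varepsilon)\le CJ^3$, and $s\ge c\log\log(1/\varepsilon)-C$.

Both targets lie in $\mathcal R(d,D,\kappa)$. Taking the harder one proves part 2. ∎

For Theorem 9 we use two published estimates, in the following weakened forms. In both, $C$ is an absolute constant.

- **Multiplicity estimate (Gabrielov [17]).** Let a polynomial vector field and a polynomial in $m$ variables have degree at most $D$, where $D\ge m$. If the polynomial does not vanish identically along a trajectory, then its order of vanishing along that trajectory is at most $(2D)^{Cm}$.
- **Minimum estimate (Jeronimo, Perrucci and Tsigaridas [18]).** Let an integer polynomial in $m$ variables have degree at most $D$ and coefficients of modulus at most $H$, where $D,H\ge2$. If it is positive on a closed box with integer endpoints in $[-2,2]$, then its minimum there is at least $\exp(-(2D)^{Cm}\log H)$.

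*Proof of Theorem 9.* Let $F$ be the network, $w$ its vector of nonzero weights, and $z_i$ the inputs of its $\sigma$-units. Put $p_i=\operatorname{sg}(\theta z_i)$, with $\theta=2$ for tanh and $\theta=1$ otherwise. Then $\sigma'(z_i)$ is one of $p_i$, $p_i(1-p_i)$ and $4p_i(1-p_i)$.

By the chain rule, $z_i'$ and $F'$ are sums over at most $2^s$ paths. They are thus integer polynomials $Z_i(w,p)$ and $V(w,p)$ of degree $O(s)$, whose coefficients have absolute sum $2^{O(s)}$. Consider the vector field
$$\mathcal D=\sum_i\theta\,p_i(1-p_i)Z_i(w,p)\,\partial_{p_i}$$
in at most $2s$ variables.

The box $w_j\in[-2,2]$, $p_i\in[0,1]$ is invariant under its flow. So trajectories in the box exist for all time, and $V$ is bounded along them. It follows that $W=\mathcal DV-2$ does not vanish identically on any such trajectory.

By the multiplicity estimate there is $\mu=s^{O(s)}$ such that $\sum_{j\le\mu}(\mathcal D^jW)^2$ is positive on the box. For $j\le\mu+1$, the polynomial $\mathcal D^jW$ has degree $s^{O(s)}$, and its coefficients have absolute sum at most $\exp(s^{O(s)})$. The minimum estimate now gives, everywhere on the box,
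$$\max_{j\le\mu}|\mathcal D^jW|\ge\delta:=\exp\big(-s^{O(s^2)}\big).$$

Let $g(x)=F(x)-x^2$. Along the trajectory of the network, $\mathcal D^jW=g^{(j+2)}$. So for some $l$ with $2\le l\le\mu+2$ we have $|g^{(l)}(0)|\ge\delta$, while $|g^{(l+1)}|\le M:=\exp(s^{O(s)})$ everywhere.

The $l$-th forward difference with step $h\le1/l$ gives
$$\delta\le|g^{(l)}(0)|\le(2/h)^l\varepsilon+lhM.$$
With $h=\delta/(2lM)$ we obtain $\varepsilon\ge\frac\delta2(h/2)^l=\exp(-s^{O(s^2)})$, which is the claim. ∎
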